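# A short proof of convergence for the simplex-volume interaction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Park and Shim introduced the gradient flow of the total squared volume of the $n$-simplices spanned by $N$ particles. They proved that the particles converge to points of a common $(n-1)$-dimensional affine subspace. We give a short elementary proof of this theorem for arbitrary initial data. Each later configuration is the image of each earlier one under an affine contraction. Such maps form a convex set and do not increase volumes, so the trajectory approaches each of its future positions monotonically, and convergence follows. The proof uses neither Łojasiewicz's theorem nor the covariance matrix, and the interaction force is never computed.

## 1. Introduction

Classical models of collective behavior, such as those of Winfree [10] and Kuramoto [4], couple their agents in pairs. In higher-order models, three or more agents enter each interaction term (see, e.g., [5]). This note concerns a higher-order model whose interaction is the volume of a simplex.

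It helps to look first at the linear consensus model on $\mathbb R^d$:
$$
\dot x_i=\frac{\kappa_1}{N}\sum_{k=1}^N(x_k-x_i),\qquad i\in[N]:=\{1,\dots,N\}.
$$
If $\bar x$ denotes the center of mass, then
$$
x_i(T)=\bar x+e^{-\kappa_1(T-t)}\big(x_i(t)-\bar x\big),\qquad 0\le t\le T. \tag{1.1}
$$
Thus a single affine map, which increases no distance, carries all particles from time $t$ to time $T$.

This model is the gradient flow of a sum of squared lengths. Kim, Park and Shim [2] replaced lengths by volumes of $n$-simplices. Their main theorem [2, Theorem 3.1] states that every particle converges and that the limits lie in one $(n-1)$-dimensional affine subspace. We know of two proofs.

The proof in [2] shows, by computing with orthogonal projections, that mutual distances and distances to the center of mass do not increase. It then appeals to the convergence of bounded gradient trajectories and classifies the equilibria. That convergence principle fails for general smooth potentials [8, p. 14]. For analytic potentials, such as the present one, it is a deep theorem of Łojasiewicz [6].

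The second proof comes from the same authors' work [3] on the measure-valued flow. It starts from the formula of Pronzato, Wynn and Zhigljavsky [9], which expresses the potential as an elementary symmetric polynomial in the covariance eigenvalues. This formula is differentiated using Newton transformations, which gives a closed equation for the covariance matrix. One then shows that the eigenvectors stay fixed, analyzes the eigenvalue system, and reconstructs the flow from it. This route also identifies the limiting subspace and gives sharp rates.

Since the theorem itself is qualitative, we ask:

> (Q): Can it be proved directly, with neither a general convergence theorem nor a spectral reduction?

We answer (Q) in three steps. First, homogeneity of the potential yields a cluster point at which all volumes vanish. Second, the property noted after (1.1) holds for every $n$. Third, this property forces the trajectory to approach each of its future positions monotonically, so the cluster point is the limit.

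Several ingredients come from earlier work. The affine form of the velocity field is visible in [2, Appendix A], and transport by affine maps is central to [3]. Here we need only their qualitative form. Curves with the monotonicity of the third step were named *self-contracted* by Daniilidis, Ley and Sabourau [1], and go back to Manselli and Pucci [7]. We borrow from [1, Propositions 6.2 and 2.2] the idea of differentiating the distance to a future position, as well as the final limit argument. Both are written out below. The gradient flows in [1, Proposition 6.2] have quasiconvex potentials, and ours is not quasiconvex. The new point is Lemma 3.2, where convexity of the *set of affine contractions* replaces convexity of the potential.

Section 2 recalls the model and three textbook facts about volume, which are verified in Appendix A. Section 3 proves the theorem, and Section 4 concludes.

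**Notations.** We write $\mathcal X=(x_1,\dots,x_N)\in\mathbb R^{dN}$. All norms and inner products are Euclidean. The set of $m$-dimensional affine subspaces of $\mathbb R^d$ is denoted by $\mathcal A_d^m$. An *affine contraction* is an affine map $F:\mathbb R^d\to\mathbb R^d$ such that $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$.

## 2. Description of the model

The simplex with vertices $y_1,\dots,y_{n+1}\in\mathbb R^d$ has squared volume
$$
\mathrm{Vol}_n(y_1,\dots,y_{n+1})^2=\frac1{(n!)^2}\det\big(\langle y_k-y_{n+1},\,y_\ell-y_{n+1}\rangle\big)_{k,\ell=1}^n. \tag{2.1}
$$
The model of [2] is
$$
\dot{\mathcal X}=-\nabla\mathcal V_n(\mathcal X),\qquad \mathcal X(0)=\mathcal X^0, \tag{2.2}
$$
where
$$
\mathcal V_n(\mathcal X):=\frac{\kappa_n}{2(n+1)N^n}\sum_{j_1,\dots,j_{n+1}=1}^N\mathrm{Vol}_n(x_{j_1},\dots,x_{j_{n+1}})^2.
$$
Throughout, $\kappa_n>0$ and $1\le n\le d+1$. Both conditions are implicit in the theorem of [2]: nothing moves if $\kappa_n=0$, and $\mathcal A_d^{n-1}$ is empty if $n>d+1$.

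**Proposition 2.1.** *The volume has the following properties.*

1. *$\mathrm{Vol}_n^2$ is a homogeneous polynomial of degree $2n$, symmetric in the vertices. It vanishes exactly when the vertices are affinely dependent.*
2. *As a function of a single vertex, $\mathrm{Vol}_n^2$ is a convex polynomial of degree at most two.*
3. *Applying an affine contraction to all vertices does not increase $\mathrm{Vol}_n$.*

*Proof.* See Appendix A. ∎

Convexity in each vertex does not make the potential convex.

**Example 2.1.** Let $n=d=2$ and $N=3$, and let $e_1,e_2$ be the standard basis. Then $\mathcal V_2$ vanishes at $(0,2e_1,0)$ and at $(0,0,2e_2)$, but is positive at their midpoint $(0,e_1,e_2)$. Hence $\mathcal V_2$ is not even quasiconvex.

## 3. Emergent behaviors

Let $\mathcal X(t)$ be the maximal solution of the polynomial system (2.2). We begin by finding a candidate for its limit.

**Proposition 3.1** (A cluster point of zero volume). *The solution exists for all $t\ge0$, and there are times $t_k\to\infty$ and a configuration $\mathcal X^\infty$ such that*
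$$
\mathcal X(t_k)\to\mathcal X^\infty,\qquad \mathcal V_n(\mathcal X^\infty)=0.
$$

*Proof.* Euler's identity for homogeneous functions gives $\langle\mathcal X,\nabla\mathcal V_n(\mathcal X)\rangle=2n\mathcal V_n(\mathcal X)$. Hence
$$
\|\mathcal X(t)\|^2+4n\int_0^t\mathcal V_n(\mathcal X(\tau))\,\mathrm d\tau=\|\mathcal X^0\|^2.
$$
Since $\mathcal V_n\ge0$, the solution is bounded, hence global, and $\mathcal V_n(\mathcal X(\cdot))$ is integrable on $[0,\infty)$. Choose $t_k\to\infty$ with $\mathcal V_n(\mathcal X(t_k))\to0$, and pass to a subsequence along which $\mathcal X(t_k)$ converges. ∎

The next lemma is the substitute for formula (1.1).

**Lemma 3.1.** *For $0\le t\le T$, there is an affine contraction $F$ such that $x_i(T)=F(x_i(t))$ for all $i\in[N]$.*

*Proof.* Along the given solution, set
$$
q_\tau(z):=\frac{\kappa_n}{2N^n}\sum_{j_1,\dots,j_n=1}^N\mathrm{Vol}_n\big(x_{j_1}(\tau),\dots,x_{j_n}(\tau),z\big)^2,\qquad z\in\mathbb R^d.
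$$
By the chain rule and the symmetry of $\mathrm{Vol}_n^2$, system (2.2) says that every particle solves the same equation
$$
\dot z(\tau)=-\nabla q_\tau(z(\tau)). \tag{3.1}
$$
By Proposition 2.1(2), $\nabla q_\tau(z)=A(\tau)z+b(\tau)$, where $A$ and $b$ are continuous and $A(\tau)$ is positive semidefinite. Thus (3.1) is an inhomogeneous linear equation, and its solution map $F:z(t)\mapsto z(T)$ is affine on $\mathbb R^d$. It is a contraction because the difference $w$ of any two solutions satisfies
$$
\frac{\mathrm d}{\mathrm d\tau}\|w\|^2=-2\langle A(\tau)w,w\rangle\le0. \qquad ∎
$$

We now interpolate between $F$ and the identity.

**Lemma 3.2.** *For every $T>0$, the function $t\mapsto\|\mathcal X(t)-\mathcal X(T)\|$ is non-increasing on $[0,T]$.*

*Proof.* Fix $t\in[0,T]$ and take $F$ from Lemma 3.1. For $0\le s\le1$, the map $(1-s)\,\mathrm{Id}+sF$ is an affine contraction by the triangle inequality. It sends $x_i(t)$ to $x_i(t)+s(x_i(T)-x_i(t))$, so Proposition 2.1(3) gives
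$$
\mathcal V_n\big(\mathcal X(t)+s(\mathcal X(T)-\mathcal X(t))\big)\le\mathcal V_n(\mathcal X(t)),\qquad 0\le s\le1.
$$
Equality holds at $s=0$, so the $s$-derivative of the left side is non-positive there. Therefore
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|\mathcal X(t)-\mathcal X(T)\|^2=\big\langle\nabla\mathcal V_n(\mathcal X(t)),\,\mathcal X(T)-\mathcal X(t)\big\rangle\le0. \qquad ∎
$$

Proposition 3.1 and Lemma 3.2 together give the theorem of Kim, Park and Shim.

**Theorem 3.1** (Emergent behavior, [2, Theorem 3.1]). *For every $\mathcal X^0\in\mathbb R^{dN}$, each particle of system (2.2) has a limit, and some $P^\infty\in\mathcal A_d^{n-1}$ contains all these limits:*
$$
\lim_{t\to\infty}x_i(t)=x_i^\infty\in P^\infty,\qquad\forall\, i\in[N].
$$

*Proof.* Take $t_k$ and $\mathcal X^\infty=(x_1^\infty,\dots,x_N^\infty)$ from Proposition 3.1. For $t_k\le t\le t_\ell$, Lemma 3.2 gives
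$$
\|\mathcal X(t)-\mathcal X(t_\ell)\|\le\|\mathcal X(t_k)-\mathcal X(t_\ell)\|.
$$
Letting $\ell\to\infty$, we obtain
$$
\|\mathcal X(t)-\mathcal X^\infty\|\le\|\mathcal X(t_k)-\mathcal X^\infty\|,\qquad\forall\, t\ge t_k.
$$
The right side tends to zero as $k\to\infty$, so $\mathcal X(t)\to\mathcal X^\infty$.

Since $\mathcal V_n(\mathcal X^\infty)=0$, no $n+1$ of the points $x_i^\infty$ are affinely independent. Their affine hull thus has dimension at most $n-1$. As $n-1\le d$, it lies in some $P^\infty\in\mathcal A_d^{n-1}$. ∎

**Remark 3.1.** (1) The monotonicity results [2, Lemmas 3.1 and 3.2] follow at once from Lemma 3.1. The map $F$ increases no distance and, being affine, sends the center of mass at time $t$ to that at time $T$. Hence $\|x_i-x_j\|$ and $\|x_i-\bar x\|$ are non-increasing. Here $\bar x$ is constant because $\mathcal V_n$ is translation invariant.

(2) Letting $T\to\infty$ in Lemma 3.2 shows that $\|\mathcal X(t)-\mathcal X^\infty\|$ tends to zero monotonically. The argument gives no rate, and we refer to [3] for rates.

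(3) Lemma 3.1 uses the all-to-all coupling in (2.2). The reduced model of [2, Section 4] is a different system, in which the particles need not share a velocity field. It is not treated here.

## 4. Conclusion

We proved the convergence theorem for the simplex-volume model from three elementary properties of the squared volume. Homogeneity supplies a cluster point in an $(n-1)$-dimensional affine subspace. Convex quadratic dependence on each vertex makes the particles move by affine contractions. Monotonicity under these contractions makes the trajectory self-contracted, so the cluster point is its limit. The argument is the same for every $n$ and requires no non-degeneracy of the initial data.

## Appendix A. Proof of Proposition 2.1

(1) The entries of the matrix in (2.1) are homogeneous quadratic polynomials, and a Gram determinant vanishes exactly when its vectors are linearly dependent. Symmetry holds because a simplex does not depend on the order of its vertices.

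(2) Let $\pi$ be the orthogonal projection onto the affine hull of $y_1,\dots,y_n$. With $\mathrm{Vol}_0:=1$, the base-times-height formula reads
$$
\mathrm{Vol}_n(y_1,\dots,y_n,z)^2=\frac1{n^2}\,\mathrm{Vol}_{n-1}(y_1,\dots,y_n)^2\,\|z-\pi(z)\|^2,
$$
where both sides vanish if the base is degenerate. The right side is a non-negative multiple of the squared norm of an affine function of $z$.

(3) An affine image of a degenerate simplex is degenerate. A non-degenerate simplex spans an $n$-plane, and an affine map multiplies all $n$-volumes in that plane by one factor, the volume of the image of a unit cube. For a contraction, this image is a parallelepiped with edges of length at most one. Its volume is therefore at most one. ∎
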